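# On the number of exact objectives needed to represent approximate efficiency in multiobjective programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study when the weakly ε-efficient solutions (ε > 0) of a multiobjective program are the exact weakly Pareto solutions of a transformed program, the transformation of the objectives being the same for all programs. For $p\ge2$ objectives ordered by the nonnegative orthant, the least number of new objectives is $3p$ for Kutateladze's notion with a positive direction. It is $p+3$ for Helbig's notion with positive weights and for Tanaka's notion with the $l_1$ norm. If the precision may be multiplied by $K$, these numbers do not change for $K<2$ and become $2p$ and $p+2$ for $K\ge2$. We also find their exact values for monotone transformations. For a solid pointed convex co-radiant set whose closure omits the origin, a finite representation without loss of precision exists if and only if the closure is a polyhedron. If $r$ of its facet hyperplanes contain the origin and $m$ do not, the least number lies between $r+2m$ and $r+3m$, and neither coefficient of $m$ can be improved.

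**Keywords** Multiobjective programming · ε-efficiency · Co-radiant set · Scalarization · Order dimension

**Mathematics Subject Classification** 90C29 · 06A07

## 1 Introduction

Approximate solutions of a multiobjective program can be defined in several ways, among them those of Kutateladze (1979), Vályi (1985), Németh (1986), Helbig (1992) and Tanaka (1995). Gutiérrez et al. (2006) derived all of these from one definition, based on a co-radiant set $C$. For subconvexlike programs, they represented the resulting ε-efficiency sets by weighted sums.

Their representations use infinitely many scalar functions, and they exchange the tolerance ε for a scalar tolerance. They also lose precision: passing to the scalar problems and back multiplies ε by a factor $c_nc_s$, which is at least $\sqrt p$ in their Theorem 5.11. For ε = 0 and a polyhedral ordering cone much more is true, since efficiency is then Pareto efficiency for finitely many linear functions, one for each facet (Yu 1974). It is natural to ask how close one can come to this for ε > 0 if arbitrary scalar functions are allowed.

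The nonlinear scalarizations of Flores-Bazán and Hernández (2011) and García-Castaño and Melguizo-Padial (2025, 2026) apply to nonconvex programs, but the scalar problem depends on the point under examination. Engau and Wiecek (2007) describe approximate solutions by translated cones, so the tolerance remains in the model. We know of no earlier lower bound, for $p\ge2$, on the number of functions needed to remove it.

The scalar case belongs to order theory. For $p=1$, domination by more than ε is a semiorder (Luce 1956). Rabinovitch (1978) proved that semiorders have dimension at most 3 in the sense of Dushnik and Miller (1941), and that 3 occurs. Hence an intersection of $p$ semiorders has dimension at most $3p$ (see also Trotter and Bogart 1976). Our upper bounds are explicit forms of Rabinovitch's construction and of the familiar shifted grids (Hochbaum and Maass 1985; compare the box dominance of Laumanns et al. 2002). Lower bounds do not follow from the scalar case, because one function may serve several objectives. Indeed, order dimension is not additive on products (see Bergman 2026).

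The main contribution of this work consists of lower bounds. They give the exact number of functions for the notions of Kutateladze, Helbig and Tanaka, for every admissible loss of precision, with and without monotonicity. They also show that the bound $3p$ for intersections of semiorders is attained for every $p$.

Section 2 fixes the notation. In Sect. 3 we define Pareto representations and construct them. The lower bounds are proved in Sect. 4 and applied to the classical notions in Sect. 5. Section 6 contains the conclusions.

## 2 Preliminaries

We consider the program

$$\operatorname{Min}\{f(x):x\in S\},\tag{P}$$

with $f:\mathbb R^n\to\mathbb R^p$ and $\emptyset\ne S\subset\mathbb R^n$. Throughout, $C\subset\mathbb R^p$ is a solid pointed convex set that is co-radiant ($\lambda C\subset C$ for $\lambda>1$) and satisfies $0\notin\operatorname{cl}C$. These are the assumptions on $C$ in Gutiérrez et al. (2006, Sect. 3), together with the condition on the origin used in their Theorems 5.4 and 5.8. We put $C(0)=\bigcup_{\varepsilon>0}\varepsilon C$ and $D=\operatorname{cl}C(0)$, and $D^+$ is the positive polar cone of $D$. The sets $\operatorname{int}C$ and $\operatorname{cl}C$ are co-radiant, and $\operatorname{int}D=\bigcup_{\varepsilon>0}\varepsilon\operatorname{int}C$.

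For $\varepsilon>0$, the set of ε-efficient solutions is

$$\operatorname{AE}(f,S,C,\varepsilon)=\{x\in S:(f(x)-\varepsilon C)\cap f(S)=\emptyset\}.$$

Replacing $C$ by $\operatorname{int}C$ gives the set $\operatorname{WAE}(f,S,C,\varepsilon)$ of weakly ε-efficient solutions. For $F:\mathbb R^n\to\mathbb R^k$, the Pareto and weakly Pareto sets are $\operatorname E(F,S)$ and $\operatorname{WE}(F,S)$. Between vectors, $<$ means strict inequality in every component. The function $f$ is *subconvexlike* on $S$ if $f(S)+\operatorname{int}D$ is convex.

Suppose that $\operatorname{cl}C$ is a polyhedron. A linear function that is bounded below on a co-radiant set is nonnegative on it. So there is an irredundant description

$$\operatorname{cl}C=\{d:g_j(d)\ge b_j,\ j=1,\dots,r+m\},\tag{2.1}$$

where the $g_j$ are linear, $r$ of the $b_j$ equal 0, and the other $m\ge1$ equal 1. We then say that $C$ has *type* $(r,m)$. For each $j$ we fix a point $d_j$ with $g_j(d_j)=b_j$ and $g_i(d_j)>b_i$ for $i\ne j$.

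**Definition 2.1** *The index $j$ is asymptotic if there is a vector $v_j$ with $g_j(v_j)=0$ and $g_i(v_j)>0$ for all $i\ne j$.*

Every index with $b_j=0$ is asymptotic, as we may take $v_j=d_j$.

## 3 Pareto representations of ε-efficiency sets

**Definition 3.1** *Let $K\ge1$. A map $\Phi=(\varphi_1,\dots,\varphi_k):\mathbb R^p\to\mathbb R^k$ is a $K$-representation of $C$ if*

$$\operatorname{WAE}(f,S,C,\varepsilon)\subset\operatorname{WE}(\Phi\circ(f/\varepsilon),S)\subset\operatorname{WAE}(f,S,C,K\varepsilon)\tag{3.1}$$

*for all $\varepsilon>0$ and all programs* (P) *with $f$ subconvexlike on $S$. It is monotone if $\varphi_\alpha(y)\le\varphi_\alpha(z)$ for every $\alpha$ whenever $z-y\in C(0)$.*

We write $\kappa(C,K)$ for the least possible $k$, and $\kappa_{\rm mon}(C,K)$ for the least $k$ among monotone representations. Either may be infinite. No regularity is required of Φ. It must, however, be independent of the program, since otherwise a single indicator function would do.

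A point belongs to $\operatorname{WE}(F,S)$ if and only if it minimizes $\max_\alpha(F_\alpha-\beta_\alpha)$ on $S$ for some $\beta\in\mathbb R^k$. Thus (3.1) gives a parametric description by exact scalar solutions, with the same parameters in both inclusions. The number $K$ plays the role of $c_nc_s$.

**Lemma 3.2** *Φ is a $K$-representation of $C$ if and only if, for all $y,z\in\mathbb R^p$,*

$$z-y\in K\operatorname{int}C\ \Longrightarrow\ \Phi(y)<\Phi(z)\ \Longrightarrow\ z-y\in\operatorname{int}C.\tag{3.2}$$

*In that case* (3.1) *holds for every program, subconvexlike or not.*

*Proof* Condition (3.2) gives (3.1) directly. For the converse, let $f$ be the identity and $\varepsilon=1$.

If $z-y\in K\operatorname{int}C$, take $S=\{y,z\}$. Then $S+\operatorname{int}D=y+\operatorname{int}D$ is convex and $z\notin\operatorname{WAE}(f,S,C,K)$, so $\Phi(y)<\Phi(z)$.

If $z-y\notin\operatorname{int}C$, take the segment $S=[y,z]$. By co-radiance $z\in\operatorname{WAE}(f,S,C,1)$, so $\Phi(y)<\Phi(z)$ fails. □

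The lower bounds will be proved for more general objects. A total preorder $\preceq$ is a complete transitive relation, and $\prec$ denotes its strict part.

**Definition 3.3** *A $K$-realizer of size $k$ on a set $\Gamma\subset\mathbb R^p$ is a list $\preceq_1,\dots,\preceq_k$ of total preorders on Γ such that, for $y,z\in\Gamma$:*

(R1) *if $z-y\in K\operatorname{int}C$, then $y\prec_\alpha z$ for every α;*

(R2) *if $z-y\notin\operatorname{cl}C$, then $z\preceq_\alpha y$ for some α.*

*It is monotone if $z-y\in C(0)$ implies $y\preceq_\alpha z$ for every α.*

By Lemma 3.2, the components of a (monotone) $K$-representation define a (monotone) $K$-realizer on $\mathbb R^p$.

*Remark 3.4* Suppose that Φ satisfies (3.1) with AE and E in place of WAE and WE. Let $\preceq_\alpha$ compare the pairs $(\varphi_\alpha,\sum_\beta\varphi_\beta)$ lexicographically. Then $y\prec_\alpha z$ for all α exactly when $\Phi(y)$ Pareto dominates $\Phi(z)$. The two programs used in Lemma 3.2 show that these preorders form a $K$-realizer. Hence all our lower bounds also hold for this variant.

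Define

$$\gamma(K)=\begin{cases}3,&1\le K<2,\\2,&K\ge2,\end{cases}\qquad \gamma_{\rm mon}(K)=\Big\lceil\frac K{K-1}\Big\rceil\quad(K>1),\qquad\gamma_{\rm mon}(1)=\infty.$$

A finite family of functions $\mathbb R\to\mathbb R$ is a *$K$-test* if all its members are strictly larger at $t$ than at $s$ whenever $t-s>K$, and this never happens when $t-s\le1$. We write $\{t\}=t-\lfloor t\rfloor$.

**Lemma 3.5**

(i) *The functions $\psi_0(t)=\lfloor t\rfloor$, $\psi_1(t)=\lfloor t/2\rfloor+\{t\}$ and $\psi_2(t)=\lfloor(t+1)/2\rfloor+\{t\}$ form a 1-test.*

(ii) *For $K>1$ there is a $K$-test of $\gamma_{\rm mon}(K)$ nondecreasing functions.*

(iii) *For $K\notin\{1,2\}$ there is a $K$-test of $\gamma(K)$ Lipschitz functions.*

*Proof* Part (i). Let $\nu=\lfloor t\rfloor-\lfloor s\rfloor$. If $\nu\le0$, then $t-s<1$ and $\psi_0$ does not increase. If $\nu\ge2$, then $t-s>1$ and all three functions increase. If $\nu=1$, the integer term increases in exactly one of $\psi_1,\psi_2$. So all three increase if and only if $\{t\}>\{s\}$, that is, $t-s>1$.

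Part (ii). Put $\chi=\gamma_{\rm mon}(K)$ and take $\lfloor t/K+i/\chi\rfloor$ for $0\le i<\chi$. All of these increase if $t-s>K$. If all increase, then $(s,t]$ contains χ distinct points of $(K/\chi)\mathbb Z$, so $t-s>(\chi-1)K/\chi\ge1$.

Part (iii). For $K>2$, take primitives of the indicator functions of the sets $K\mathbb Z+iK/2+[0,K/2-1]$, $i=0,1$. These sets have period $K$ and lie at distance 1 from each other, which gives the claim.

For $1<K<2$, divide $\mathbb R$ into cells of length $K/2$ and assign them cyclically to sets $N_0,N_1,N_2$. Let $Z_i=\{x:\operatorname{dist}(x,N_i)>1/2\}$, and let $\omega_i$ be a primitive of $1-2\cdot\mathbf 1_{N_i}+\mathbf 1_{Z_i}$. The sum of the $\omega_i$ is increasing, which settles the case $t\le s$.

If $0<t-s\le1$, then $(s,t)$ meets at most two cells or contains a whole cell. So some $N_i$ occupies at least half of it. The interval then misses $Z_i$, and $\omega_i(t)\le\omega_i(s)$.

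If $t-s>K$, let ν be the number of cells of $N_i$ that meet $(s,t)$. The increment of $\omega_i$ is at least $t-s-K>0$ when $\nu\le1$, and at least $(\nu-1)K-\nu K/2+(K-1)>0$ when $\nu\ge2$. □

**Theorem 3.6** *If $C$ has type $(r,m)$, then*

$$\kappa(C,K)\le r+m\gamma(K),\qquad\kappa_{\rm mon}(C,K)\le r+m\gamma_{\rm mon}(K).$$

*For $K\notin\{1,2\}$ there is a Lipschitz $K$-representation with $r+m\gamma(K)$ components.*

*Proof* Take the functions $g_j$ with $b_j=0$, and compose each $g_j$ with $b_j=1$ with every member of a $K$-test from Lemma 3.5. Since $K\operatorname{int}C=\{d:g_j(d)>Kb_j\ \forall j\}$, condition (3.2) holds. As $g_j\ge0$ on $C(0)$, nondecreasing tests give monotone maps. □

## 4 Lower bounds

### 4.1 Two lemmas

In this subsection and the next we treat the general and the monotone case together. The symbol γ stands for $\gamma(K)$ in the first case and for $\gamma_{\rm mon}(K)$ in the second, where all realizers are understood to be monotone.

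In the general case, a finite family of closed intervals is *long* if it has the form $[s_0,s_1],[s_1,s_2],\dots,[s_{\nu-1},s_\nu]$ with $s_\nu-s_0>K$. In the monotone case, it is *long* if its union is an interval of length greater than $K$.

**Lemma 4.1** *Let $1\le\chi<\gamma$ be an integer. There is a finite family $\mathcal G$ of closed intervals, with rational endpoints and lengths in $(0,1)$, such that every colouring of $\mathcal G$ with at most χ colours has a long monochromatic subfamily.*

*Proof* Consider the general case. For $\chi=1$, take sufficiently many consecutive intervals of length $1/2$. Otherwise $\chi=2$ and $K<2$. Choose an integer $N$ with $2N/(N+2)>K$, and put

$$\lambda=\frac N{N+2},\qquad\lambda'=\frac{N+1}{N+2},\qquad T=(N+1)\lambda=N\lambda'.$$

Let $\mathcal G$ consist of $[-\lambda,0]$, $[T,T+\lambda]$, and the pieces of the two subdivisions of $[0,T]$ into intervals of length λ and of length $\lambda'$. These $2N+3$ intervals form an odd cycle in which any two neighbours are a long family. Some two neighbours have the same colour.

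In the monotone case, $\chi(1-1/K)<1$. Choose $N\ge3$ so that $\theta=1-(1-2/N)/K$ satisfies $\chi\theta<1$. Let

$$\mathcal G=\{[i/N,(i+N-1)/N]:0\le i<L\}.$$

Suppose that a colouring has no long monochromatic subfamily. Each component of the union of one colour class then has length $\ell\le K$, so it contains at most $N\ell-(N-2)\le\theta N\ell$ members of $\mathcal G$. For each colour, these lengths add up to at most $(L+N)/N$. Hence $L\le\chi\theta(L+N)$, which is false for large $L$. □

Call $c$ a *unit direction* if $tc\notin\operatorname{cl}C$ for $0<t<1$ and $tc\in\operatorname{int}C$ for $t>1$. A member $\preceq_\alpha$ of a realizer *reverses* $[s,t]$ along $c$ if $tc\preceq_\alpha sc$. For intervals whose endpoints give points of Γ, we have the following fact.

(∗) *Every interval of length in $(0,1)$ is reversed by some member, and no member reverses all the intervals of a long family.*

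The first assertion is (R2). For the second, let $[s,t]$ be the union of the family. In the general case, transitivity would give $tc\preceq_\alpha sc$. In the monotone case, the points of a reversed interval are equivalent to one another, and the same relation would follow. It contradicts (R1).

Now let $C$ have type $(r,m)$, and let Γ be a $\mathbb Q$-linear subspace containing $v_j$ for every asymptotic $j$. For such a $j$, call a preorder on Γ *$j$-flat* if there are $y,z\in\Gamma$ with

$$z+\mu v_j\preceq y-\mu v_j\quad\text{for arbitrarily large }\mu\in\mathbb Q.$$

This notion distributes the members of a realizer among the facets. Baker's proof of additivity for bounded posets distributes linear extensions among factors in a similar spirit (see Bergman 2026, Sect. 3). Related asymptotic properties of orders on groups appear in Glasner et al. (2022, Sect. 3).

**Lemma 4.2** *A member of a $K$-realizer on Γ is $j$-flat for at most one $j$.*

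*Proof* Suppose that it is $j$-flat with points $y,z$ and $i$-flat with points $y',z'$, where $i\ne j$. Every function in (2.1) is nonnegative at $v_i$ and $v_j$ and positive at $v_i+v_j$. For suitable large $\mu,\mu'$, condition (R1) therefore gives

$$y'-\mu'v_i\prec z+\mu v_j\preceq y-\mu v_j\prec z'+\mu'v_i\preceq y'-\mu'v_i,$$

which is impossible. □

### 4.2 Exact values

**Theorem 4.3** *If $C$ has type $(r,m)$, every $K$-realizer on $\mathbb R^p$ has size at least $r+\gamma$. In particular, if $m=1$, then*

$$\kappa(C,K)=r+\gamma(K),\qquad\kappa_{\rm mon}(C,K)=r+\gamma_{\rm mon}(K).$$

*Proof* Take a realizer of size $k$, and let $c=d_i$ for some $i$ with $b_i=1$. This is a unit direction, and $g_j(c)>0$ for all $j$. Let $U_\alpha\subset\mathbb R$ be the union of the interiors of the intervals that $\preceq_\alpha$ reverses along $c$.

We claim that each $x\in\mathbb R$ lies in at most $k-r$ of the sets $U_\alpha$. Let $A=\{\alpha:x\in U_\alpha\}$. Choose reversed intervals $[s_\alpha,t_\alpha]$, $\alpha\in A$, with $x$ in their interiors. Then choose $s<t$ with $s_\alpha<s<t<t_\alpha$ for all $\alpha\in A$.

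Fix $j$ with $b_j=0$. The function $g_j$ is negative at $(s-t)c+2\mu v_j$. By (R2) there is an index $\alpha_j$ such that

$$sc+\mu v_j\preceq_{\alpha_j}tc-\mu v_j$$

for infinitely many $\mu\in\mathbb N$. This preorder is $j$-flat, so the $r$ indices $\alpha_j$ are distinct by Lemma 4.2. For $\tau>0$ and large μ we have $\tau c+\mu v_j\in K\operatorname{int}C$. Hence, for $s'<s$ and $t'>t$, a suitable μ gives

$$s'c\prec_{\alpha_j}sc+\mu v_j\preceq_{\alpha_j}tc-\mu v_j\prec_{\alpha_j}t'c.$$

Thus $\alpha_j\notin A$, and the claim follows.

Suppose that $k<r+\gamma$, and take $\mathcal G$ from Lemma 4.1 with $\chi=\max\{k-r,1\}$. The components of the open sets $U_\alpha$ have countably many endpoints. Translate $\mathcal G$ so that its endpoints avoid them. By (∗), each $I\in\mathcal G$ is reversed by some $\preceq_\alpha$, and $I$ is then contained in a component $J$ of $U_\alpha$. Give $I$ the label $(\alpha,J)$.

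The labels form a finite family of open intervals that covers each point at most χ times. Colour them greedily, in the order of their left endpoints. This uses at most χ colours, and distinct labels of one colour have disjoint intervals. Give each $I$ the colour of its label. Two intersecting intervals of the same colour then have the same label. So a long monochromatic subfamily is reversed by a single member, contrary to (∗).

The equalities follow from Theorem 3.6. □

To obtain γ members for each facet, we average over translations. The resulting objects are invariant random orders, as studied by Glasner et al. (2022). We use the following consequence of the Markov–Kakutani theorem: an abelian group of homeomorphisms of a nonempty compact metrizable space preserves some Borel probability measure.

**Theorem 4.4** *If $C$ has type $(r,m)$ and all indices are asymptotic, every $K$-realizer on $\mathbb R^p$ has size at least $r+m\gamma$. Consequently,*

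$$\kappa(C,K)=r+m\gamma(K),\qquad\kappa_{\rm mon}(C,K)=r+m\gamma_{\rm mon}(K).$$

*Proof* By Theorem 4.3 we may assume that $\gamma<\infty$. Suppose that a realizer of size $k$ exists. Fix $e\in\operatorname{int}C$, put $e_j=e/g_j(e)$, and let Γ be the $\mathbb Q$-span of all the $e_j$ and $v_j$.

The set $X$ of $K$-realizers of size $k$ on the countable group Γ is nonempty. It is closed in $\{0,1\}^{\{1,\dots,k\}\times\Gamma\times\Gamma}$, since each defining condition involves finitely many coordinates. The group Γ acts on $X$ by translations. Let $\mathbb P$ be an invariant probability measure. The event that $\preceq_\alpha$ is $j$-flat is Borel and invariant.

If $b_j=0$, every element of $X$ has a $j$-flat member. This follows by applying (R2) to $y=-\mu v_j$ and $z=-e_j+\mu v_j$ for all $\mu\in\mathbb N$.

Let $b_j=1$. We show that almost surely at least γ members are $j$-flat. Take $\mathcal G$ from Lemma 4.1 with $\chi=\gamma-1$. For large $M\in\mathbb N$, the vector $c_M=e_j+Mv_j$ is a unit direction. For $I=[s,t]\in\mathcal G$, define the event

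$$B_M(\alpha,I)=\{\preceq_\alpha\text{ is not }j\text{-flat and }tc_M\preceq_\alpha sc_M\}.$$

Put $\lambda=(t-s)/2$. By invariance, $B_M(\alpha,I)$ has the same probability as

$$B'_M=\{\preceq_\alpha\text{ is not }j\text{-flat and }\lambda e_j+\lambda Mv_j\preceq_\alpha-\lambda e_j-\lambda Mv_j\}.$$

By the definition of flatness, no element of $X$ belongs to infinitely many $B'_M$. Dominated convergence gives $\mathbb P(B_M(\alpha,I))\to0$.

Now take a realizer with at most $\gamma-1$ members that are $j$-flat. By Lemma 4.1 and (∗), these members cannot between them reverse all of $\mathcal G$ along $c_M$. So for every large $M$ the realizer lies in the finite union $\bigcup_{\alpha,I}B_M(\alpha,I)$. Such realizers therefore form a null set.

It follows that some element of $X$ has a $j$-flat member for each $j$ with $b_j=0$, and at least γ of them for each $j$ with $b_j=1$. Lemma 4.2 yields $k\ge r+m\gamma$. Theorem 3.6 gives the equalities. □

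### 4.3 General co-radiant sets

A boundary point of a solid closed convex set is *smooth* if the set has only one supporting hyperplane there. Such a set is the intersection of its supporting half-spaces at smooth points (Rockafellar 1970, Theorem 18.8). If it is not a polyhedron, its smooth points therefore have infinitely many distinct normals.

**Theorem 4.5** *$\kappa(C,1)$ is finite if and only if $\operatorname{cl}C$ is a polyhedron. If $C$ has type $(r,m)$, then*

$$r+2m\le\kappa(C,1)\le r+3m.$$

*Proof* Let $d_1,\dots,d_\ell$ be smooth points of $\operatorname{cl}C$ with distinct inner unit normals $u_1,\dots,u_\ell$, and let $J=\{j:\langle u_j,d_j\rangle>0\}$. By Theorem 3.6 and the preceding remarks, it suffices to prove that a 1-realizer on $\mathbb R^p$ has size $k\ge\ell+|J|$.

If $\langle u_i,w\rangle>0$, then $d_i+\rho w\in\operatorname{int}C$ for all small $\rho>0$. Otherwise, separating the ray from $C$ would give a second supporting hyperplane at $d_i$. In particular, for $j\in J$ we have $2d_j\in\operatorname{int}C$ by co-radiance. As $2d_i\in\operatorname{cl}C$, it follows that $d_i+d_j\in\operatorname{int}C$ for every $i$.

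Put $w_{ij}=u_i-u_j$, so that $\langle u_i,w_{ij}\rangle>0$ for $i\ne j$. Fix an integer $N>k\ell^2$. Choose first a small $\rho>0$, and then points $d'_i\notin\operatorname{cl}C$ close to $d_i$, such that

$$d'_i+\nu\rho w_{ij}\in\operatorname{int}C\quad(i\ne j,\ 1\le\nu\le N),\qquad d'_i+d'_j\in\operatorname{int}C\quad(j\in J).\tag{4.1}$$

For $x\in\mathbb R^p$, use (R2) to choose an index $\alpha_i^+(x)$ for which $x+d'_i\preceq x$, and an index $\alpha_i^-(x)$ for which $x\preceq x-d'_i$. By (R1) and the second part of (4.1),

$$\alpha_i^+(x)\ne\alpha_j^-(x)\quad\text{for all }i\text{ and all }j\in J.\tag{4.2}$$

Let $i\ne j$ and $x'=x+\nu\rho w_{ij}$ with $1\le\nu\le N$. If $\alpha_i^+$ and $\alpha_j^+$ took one common value at both $x$ and $x'$, the corresponding preorder would satisfy

$$x'+d'_i\preceq x'\prec x+d'_j\preceq x\prec x'+d'_i.$$

The same assumption on $\alpha_i^-$ and $\alpha_j^-$ would give

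$$x\preceq x-d'_i\prec x'\preceq x'-d'_j\prec x.$$

Both are impossible. So among $N$ consecutive points of a progression with step $\rho w_{ij}$, at most $k$ satisfy $\alpha_i^+=\alpha_j^+$, and at most $k$ satisfy $\alpha_i^-=\alpha_j^-$.

Take $x=\rho\sum_{i<j}\nu_{ij}w_{ij}$, with the $\nu_{ij}$ independent and uniform in $\{1,\dots,N\}$. The probability that one of these equalities holds at $x$ is at most $k\ell(\ell-1)/N<1$. At a point where none holds, (4.2) shows that the $\ell+|J|$ indices $\alpha_i^+(x)$ ($i\le\ell$) and $\alpha_j^-(x)$ ($j\in J$) are distinct. □

By Theorem 4.4, the upper bound is attained whenever all indices are asymptotic. The next example shows that the coefficient 2 is also best possible.

**Proposition 4.6** *For every $m\ge1$ there is a set $C\subset\mathbb R^2$ of type $(2,m)$ with $\kappa(C,1)\le2m+125$.*

*Proof* Denote the coordinate functions by $u,t$, and let $D=\{t\ge|u|\}$. For $\eta>0$ and $1\le j\le m$, put

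$$h_j=t+\eta\big(j^2t-2j(m+1)u\big),\qquad C=\{d\in D:h_j(d)\ge1\ \forall j\}.$$

Let $H_j=h_j+\sigma_j$, where $1,\sigma_1,\dots,\sigma_m$ are linearly independent over $\mathbb Q$. For any four indices there are integers $n_j$, not all zero, with $\sum n_j=\sum jn_j=\sum j^2n_j=0$. Then $\sum n_jH_j$ is the constant $\sum n_j\sigma_j\notin\mathbb Z$. Hence there is $\delta>0$, independent of η, such that at each point at most three of the $H_j$ are within $4\delta$ of an integer.

We take $\delta\le1/15$ with $1/\delta$ an integer congruent to 5 modulo 10. We then take η so small that $|h_j(d)-t(d)|\le\frac\delta2\|d\|_\infty$ for all $j$ and $d$. On the ray $u=jt/(m+1)$, $t>0$, the function $h_j$ is strictly smaller than the other $h_i$. So $C$ has type $(2,m)$. Moreover, $t>1-\delta$ on $C$.

Begin with the $2m+5$ functions

$$t\pm u,\qquad\psi_i\big(t/(1-\delta)\big)\ \ (i=0,1,2),\qquad\psi_1\circ H_j,\ \ \psi_2\circ H_j\ \ (1\le j\le m).$$

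All of them increase strictly from $y$ to $z$ when $z-y\in\operatorname{int}C$. Call $(y,z)$ *$j$-exceptional* if all of them increase strictly although $h_j(z-y)\le1$. Only exceptional pairs violate (3.2) with $K=1$. For such a pair, Lemma 3.5(i) and the choice of η give

$$z-y\in D,\qquad1-\delta<t(z-y)\le1+\delta,\qquad h_j(z-y)>1-2\delta.$$

Applying Lemma 3.5(i) to $H_j$, we obtain $\lfloor H_j(y)\rfloor=\lfloor H_j(z)\rfloor$, and so $\{H_j(y)\}<2\delta$.

Divide the plane into cells $R=[a,a+1)\times[b\delta,(b+1)\delta)$, with $a,b\in\mathbb Z$. Call $j$ *active* in $R$ if a $j$-exceptional pair starts in $R$. Each $H_j$ varies by less than $2\delta$ on $R$. So at most three indices are active, and $\lfloor H_j\rfloor$ has one value at all the points of the $j$-exceptional pairs that start in $R$.

Fix the residue of $a$ modulo 4, the residue of $b$ modulo 10, and $i\in\{1,2,3\}$. There are 120 choices. Consider the cells with these residues that have an $i$-th smallest active index $j$. For such a cell, let $T_R^-$ and $T_R^+$ be the sets of first and second points of the $j$-exceptional pairs starting in $R$. Then $T_R^-\subset R$ and

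$$T_R^+\subset[a-1-\delta,\ a+2+\delta)\times\big(1+(b-1)\delta,\ 1+(b+2)\delta\big).\tag{4.3}$$

Modulo 10, the number $t/\delta-b$ lies in $[0,1)$ on $T_R^-$ and in $(4,7)$ on $T_R^+$. Together with (4.3), this shows that all these sets are pairwise disjoint. Define $\varphi=b\delta+\frac12$ on $T_R^-\cup T_R^+$, and $\varphi=t$ elsewhere. Then $\varphi-t$ lies in $(0,\frac12]$ on $T_R^-$ and in $(-\frac12-2\delta,0)$ on $T_R^+$.

Suppose that $d=z-y\in\operatorname{int}C$ and $\varphi(z)\le\varphi(y)$. Since $t(d)>1-\delta>\frac12+2\delta$, we must have $y\in T_R^-$ and $z\in T_{R'}^+$ for some cells $R,R'$, and $|u(d)|\le t(d)<1+2\delta$. By (4.3), the indices of these cells satisfy $|a-a'|<4$ and $|b-b'|<4$. Hence $R=R'$. But then $\lfloor H_j(y)\rfloor=\lfloor H_j(z)\rfloor$, contrary to $h_j(d)>1$.

Thus each of the 120 functions φ increases strictly along $\operatorname{int}C$, and every exceptional pair is tied by one of them. Adding them to the list gives (3.2) with $K=1$. □

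If some loss of precision is accepted, arbitrary functions give a finite representation only when finitely many linear functions already describe $C$ up to a factor.

**Theorem 4.7** *If $\kappa(C,K)<\infty$, then for every $K'>2K$ there is a polyhedron $P$ with $K'C\subset P\subset\operatorname{cl}C$. Conversely, if such a polyhedron exists for some $K'\ge1$, then $\kappa(C,K')<\infty$.*

*Proof* Take a $K$-realizer of size $k$. Call a set of points outside $\operatorname{cl}C$ a *clique* if the midpoint of any two of them lies in $K\operatorname{int}C$. Cliques have at most $k$ points, by the standard example argument of Dushnik and Miller (1941). Indeed, for each point $d$ some member satisfies $d/2\preceq-d/2$. If one member served for two points $d,d'$, we would have

$$d/2\preceq-d/2\prec d'/2\preceq-d'/2\prec d/2.$$

The cone $D$ is polyhedral. Otherwise it has $k+1$ smooth points with distinct normals, and their midpoints lie in $\operatorname{int}D$. Moving these points slightly out of $D$ and multiplying them by a large number gives a clique.

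Let $Q$ be a maximal clique in the nonempty set $\Omega=\operatorname{int}D\setminus\operatorname{cl}C$. The set

$$B=\Big\{l\in D^+:\inf_{d\in C}\langle l,d\rangle\ge1,\ \min_{q\in Q}\langle l,q\rangle\le2K\Big\}$$

is compact, since $Q$ is a finite subset of $\operatorname{int}D$. Fix $\theta\in(2K/K',1)$. If $l_0\in D^+$, then $l-\theta l_0\in D^+$ for all $l\in D^+$ near $l_0$, as one checks on the finitely many generators of $D$. So there is a finite set $L\subset B$ with $B\subset\theta L+D^+$. The polyhedron

$$P=\{d\in D:\langle l_0,d\rangle\ge K'\ \ \forall l_0\in L\}$$

contains $K'C$.

Let $d\in\Omega$. By maximality, $(d+q)/2\notin K\operatorname{int}C$ for some $q\in Q$. Separation gives $l\ne0$ with $\langle l,d+q\rangle\le2K\inf_C\langle l,\cdot\rangle$. Co-radiance implies $l\in D^+$, so the left side is positive, and we may normalize the infimum to 1. Then $l\in B$, and some $l_0\in L$ satisfies $\theta\langle l_0,d\rangle\le\langle l,d\rangle\le2K$. Hence $d\notin P$. This proves that $\operatorname{int}P\subset\operatorname{cl}C$, and so $P\subset\operatorname{cl}C$.

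For the converse, write $P=\{d:g_j(d)\ge b_j\ \forall j\}$ with $g_j\ne0$. Each $g_j$ is nonnegative on $C$, so replacing $b_j$ by $\max\{b_j,0\}$ preserves both inclusions. The construction of Theorem 3.6 with a 1-test then gives a map such that $\Phi(y)<\Phi(z)$ exactly when $z-y\in\operatorname{int}P$. □

*Example 4.8* For $C=\{y\in\mathbb R^2_+:y_1y_2\ge1\}$ we have $\kappa(C,K)=\infty$ for every $K$. Indeed, $y_1$ has a positive minimum on each nonempty polyhedron contained in $C$, whereas its infimum on $K'C$ is zero.

## 5 Application to the classical ε-efficiency notions

Let the ordering cone be $\mathbb R^p_+$. As shown by Gutiérrez et al. (2006, Example 3.4 and Sect. 4), the classical notions correspond to the sets in the following table. Here $q,h\in\mathbb R^p_+\setminus\{0\}$.

**Theorem 5.1** *Let $p\ge2$. The least numbers of objectives are as follows.*

| Notion | $C$ | $\kappa$ for $1\le K<2$ | $\kappa$ for $K\ge2$ | $\kappa_{\rm mon}$ for $K>1$ |
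|---|---|---|---|---|
| Kutateladze, $q>0$ | $q+\mathbb R^p_+$ | $3p$ | $2p$ | $p\lceil\frac K{K-1}\rceil$ |
| Kutateladze, $q$ with $m$ positive components | $q+\mathbb R^p_+$ | $p+2m$ | $p+m$ | $p-m+m\lceil\frac K{K-1}\rceil$ |
| Helbig, $h$ with at least two positive components | $\{y\in\mathbb R^p_+:\langle h,y\rangle>1\}$ | $p+3$ | $p+2$ | $p+\lceil\frac K{K-1}\rceil$ |
| Tanaka, $l_1$ norm | $\{y\in\mathbb R^p_+:\sum_iy_i\ge1\}$ | $p+3$ | $p+2$ | $p+\lceil\frac K{K-1}\rceil$ |
| Vályi | $\{y:\langle h,y\rangle>1\}$ | $3$ | $2$ | $\lceil\frac K{K-1}\rceil$ |

*None of these sets has a monotone 1-representation. For $K\notin\{1,2\}$, the values of κ are attained by Lipschitz maps.*

*Proof* The set $q+\mathbb R^p_+$ has type $(p-m,m)$. All its indices are asymptotic: take for $v_j$ the vector with 0 in position $j$ and 1 elsewhere. So Theorem 4.4 applies. The sets of Helbig and Tanaka have type $(p,1)$ and that of Vályi has type $(0,1)$, so Theorem 4.3 applies. The last assertion follows from Theorem 3.6. □

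*Remark 5.2* Theorem 4.4 covers Kutateladze's notion for every solid pointed polyhedral ordering cone, $r$ being the number of facets that contain $q$. Németh's notion, given by a set $H$, has a finite 1-representation exactly when $\operatorname{cl}(H+\mathbb R^p_+)$ is a polyhedron, provided that $H+\mathbb R^p_+$ satisfies the assumptions of Sect. 2. The sets of Proposition 4.6 are instances of the notion proposed by Gutiérrez et al. (2006, Remark 4.6).

The lower bounds are already forced by finite sets of outcomes. We record the case that concerns order dimension.

**Corollary 5.3** *For every $p\ge1$ there is a finite partial order that is an intersection of $p$ semiorders and has Dushnik–Miller dimension $3p$.*

*Proof* Let $y$ precede $z$ in $\mathbb R^p$ if $z_i>y_i+1$ for all $i$. This order is an intersection of $p$ semiorders, so its finite suborders have dimension at most $3p$ by Rabinovitch's theorem. Suppose that they all had smaller dimension. Then every finite subset would carry a 1-realizer of size $3p-1$ for $C=(1,\dots,1)+\mathbb R^p_+$. By Tychonoff's theorem so would $\mathbb R^p$, contrary to Theorem 4.4. □

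## 6 Conclusions

For ε > 0 and a convex co-radiant set with polyhedral closure that omits the origin, the tolerance in weak ε-efficiency can be removed by passing to finitely many new objectives. Without loss of precision, this costs one objective for each facet hyperplane through the origin and, on average, between two and three for each other facet. For the notions in Theorem 5.1 we have found the exact cost at every loss of precision $K$. It changes only at $K=2$, while for monotone functions it tends to infinity as $K$ decreases to 1.

The transformed program need not be convex, and our optimal maps for $K=1$ and $K=2$ are discontinuous. We have not determined the least number of continuous functions at these two values, nor the exact value of $\kappa(C,1)$ for every polyhedral set.
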